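# TIGHT ITERATION BOUNDS FOR POLICY ITERATION IN UNDISCOUNTED MARKOV DECISION PROCESSES WITH A FINITE RECURRENT SET

Claude

*Autonomous unpublished manuscript*

Federgruen, Schweitzer and Tijms solved the average return optimality equation under a condition of recurrence to a finite set of states. This paper determines how much such a set helps Howard's policy iteration. Consider finite discrete-time models with $m$ state-action pairs in which, under every policy, a fixed state is reached in mean time at most $H$, and a set of at most $k$ states containing it in mean time at most $B$. We prove that the method needs $O(H(m\log(2kB)+k^2\log H))$ iterations. For fixed $k\ge2$ and $B\ge352$, large $H$ and $m\ge C\log H$, we construct models showing that the worst case is $\Theta(mH)$. The factor $\log(kB)$ is also necessary, in an explicit range of the parameters. The same construction shows that the known bound $O(mH\log H)$, and its discounted counterpart with $H=1/(1-\gamma)$, are attained up to a constant factor when $m\ge H^\varepsilon$ for a fixed $\varepsilon>0$ and $H$ is large.

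**1. Introduction.** We study the number of policy improvements needed to solve

$$v_i=\max_{a\in A(i)}\Big\{r(i,a)-g\tau(i,a)+\sum_{j\in I}p_{ij}(a)v_j\Big\},\qquad i\in I. \tag{1}$$

Here $r$, $\tau$ and $p$ are the rewards, mean holding times and transition probabilities of a decision process with state space $I$ and action sets $A(i)$.

Federgruen, Schweitzer and Tijms [5] proved that (1) is solvable for denumerable $I$ under regularity conditions and one structural hypothesis. Some finite set $K$ must be reached in finite mean time, uniformly over the stationary policies, and the recurrent states of $K$ must be able to reach one another. Their proof uses Tychonoff's theorem and supplies no algorithm. Under stronger recurrence conditions, solutions had been obtained by Howard's policy iteration [11] (cf. Derman [2], Federgruen and Tijms [6]). We ask how far the hypothesis of [5] can be turned into a guarantee for that method. Since we count iterations, we take $I$ and the action sets finite, and we state the results for $\tau\equiv1$.

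Let $m$ be the number of state-action pairs. Two kinds of results are known.

(i) With discount factor $\gamma$ and $H=1/(1-\gamma)$, the method stops after $O(mH\log H)$ iterations. This bound is due to Scherrer [13] and Akian and Gaubert [1], following Ye [14] and Hansen, Miltersen and Zwick [9]. It also holds without discounting if a *single* state is reached in mean time at most $H$ under every policy [1, Corollary 16].

(ii) In terms of the size of the model alone, exponentially many iterations may be needed (Fearnley [3], building on Friedmann [8]; Hollanders, Delvenne and Jungers [10]). Zhong and Ye [15] recently proved this for deterministic models. In their discounted examples the number of iterations established is a small power of $H$. We know of no earlier lower bound of order $mH$ for large $H$.

By (i), if $K$ is a single state reached in bounded mean time, then $O(m)$ iterations suffice. We show that with two states in $K$ the worst case becomes $\Theta(mH)$, for large $H$ and $m\ge C\log H$. This happens although the mean passage times to $K$ are at most 352 and the two states can reach each other in mean time 32.

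More generally, for a set of $k$ states reached in mean time at most $B$, the worst case is $\Theta(mH\log(kB))$ in the range given in Theorem 3(a). In that range, the only effect of the finite set is to replace $\log H$ by $\log(kB)$ in (i). Letting $B$ grow, we find that both bounds in (i) are tight, logarithm included, when $m\ge H^\varepsilon$ and $H$ is large.

The construction starts from a variant of the two-state example in [5, §3].

EXAMPLE 1. Each of two states may *cross* to the other at no cost, or *loop* back to itself at a positive cost. It is optimal for both to cross. Suppose that state 0 loops and state 1 crosses. The improvement step makes state 0 cross. But if the loop of state 1 currently has a slightly smaller cost per unit time, the same step makes state 1 loop, and the two have merely exchanged roles. This continues as long as the unused loop keeps becoming slightly cheaper.

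We use this alternation as the clock of a Boolean network, and the network lengthens the loops slowly enough to keep the clock running. One cost value then serves while the length of a loop grows by a factor of order $q$, which takes about $H\log q$ iterations. The difficulty is to let of order $m$ cost values share the same long paths without making the cheaper ones attractive too early. We do so by spreading each loop over a set of paths, with small intersections between the sets.

Simulating circuits by an improvement algorithm is an idea of Fearnley and Savani [4]. Resetting a counter through temporarily attractive actions goes back to [8] and [3], and [15] uses two copies of a counter in alternation. Our sets are the polynomial designs of Nisan and Wigderson [12]. The upper bound refines the reduced-cost argument of [14], [9] and [13].

The plan is as follows. §2 contains the assumptions and two transformations. §3 proves the lower bound. §4 proves the upper bound and combines the two. Two verifications are left to appendices.

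**2. Preliminaries and notation.** Logarithms are to base 2. Implied constants are absolute unless stated otherwise. A policy is always pure and stationary. For $S\subseteq I$, let $\mu_{iS}(f)$ be the mean time, from state $i$ under policy $f$, until the first epoch $n\ge1$ with $X_n\in S$. The parameters $m,H,k,B$ are positive integers.

ASSUMPTION 1. *There are at most $m$ state-action pairs, $\tau\equiv1$, and a state $0$ satisfies $\mu_{i\{0\}}(f)\le H$ for all $i$ and $f$.*

ASSUMPTION 2. *A set $K$ with $0\in K$ and $|K|\le k$ satisfies $\mu_{iK}(f)\le B$ for all $i$ and $f$.*

Such models are finite and unichain, and they satisfy the assumptions of [5].

Policy iteration evaluates a policy $f$ by solving

$$v_i=r(i,f(i))-g\tau(i,f(i))+\sum_jp_{ij}(f(i))v_j,\qquad i\in I. \tag{2}$$

This determines $g$, and determines $v$ up to an additive constant. The next policy maximizes the expression in braces in (1) at every state. The *number of iterations* is the number of policies evaluated before a solution of (1) appears.

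Let $W(m,H,k,B)$ be the largest such number over all models satisfying Assumptions 1–2, all initial policies and all ways of breaking ties. Define $W(m,H)$ in the same way under Assumption 1 alone.

LEMMA 1. (a) *A finite unichain model with $\tau\ge1$ can be replaced by one with $\tau\equiv1$ by adding one single-action state per state-action pair. The runs of policy iteration and the mean passage times among the original states are unchanged.*

(b) (*cf.* [1], [7]) *Under Assumptions 1–2, the runs of policy iteration coincide with those for a total reward model with the same states and actions and an added terminal state $\partial$. In that model every action leads to $\partial$ with probability at least $1/(2H)$, and all mean passage times to $K\cup\{\partial\}$ are at most $2B$.*

PROOF. (a) Let action $a$ at $i$ earn $r(i,a)$. With probability $1/\tau(i,a)$ it moves according to $p_{i\cdot}(a)$, and otherwise it moves to a new state $[i,a]$. The action at $[i,a]$ earns nothing and has the same transition law. The original transition then takes mean time $\tau(i,a)$. Equation (2) gives $v_{[i,a]}=-g\tau(i,a)+\sum_jp_{ij}(a)v_j$, so the quantities compared at $i$ are unchanged.

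(b) Put $\mu_i=H+\max_f\mu_{i\{0\}}(f)\in[H,2H]$. The optimality equation for the maximal passage time gives $\mu_i\ge1+\sum_{j\ne0}p_{ij}(a)\mu_j$. Define

$$\bar r(i,a)=\frac{r(i,a)}{\mu_i},\qquad \bar p_{ij}(a)=\frac{p_{ij}(a)\mu_j}{\mu_i}\quad(j\ne0),\qquad \bar p_{i\partial}(a)=\frac1{\mu_i},$$

and assign the remaining probability to state 0. If $v_0=0$ and $V_i=g+v_i/\mu_i$, then

$$\bar r(i,a)+\sum_{j\in I}\bar p_{ij}(a)V_j-V_i=\frac1{\mu_i}\Big(r(i,a)-g+\sum_jp_{ij}(a)v_j-v_i\Big).$$

Hence evaluations and maximizers correspond. The probability of a path from $i$ to $j$ that avoids $K$ after time 0 is multiplied by $\mu_j/\mu_i\le2$. This gives the last assertion. ∎

**3. The lower bound.** By Lemma 1(a) we may use holding times greater than 1. Fix integers $q\ge1$, $L\ge2$ and $h$ with $q\le2^{h-4}$. Put

$$\eta=2^{-h-8},\qquad e(n)=\lceil\log n\rceil,\qquad c_\ell=(2q)^{-\ell}.$$

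Note that $\eta q\le2^{-12}$.

*The schedule.* List in lexicographic order the triples $(\ell,n,z)$ with

$$1\le\ell\le L,\qquad1\le n\le q,\qquad0\le z<2^{h-e(n)}.$$

Call them $(\ell_t,n_t,z_t)$, $0\le t<T$, and extend the list periodically to all integers $t$. The index $t$ will count iterations. The indices sharing a pair $(\ell,n)$ form a *block*, whose length is a multiple of 16. Since $2^{e(n)}<2n$,

$$T=L\sum_{n=1}^q2^{h-e(n)}\ge L\,2^{h-1}\ln(q+1). \tag{3}$$

*The sets.* Let $d=\lceil\log L\rceil$, and let $Q$ be the least power of two with $Q\ge\max(2,qd)$. Choose distinct polynomials $\psi_1,\dots,\psi_L$ of degree less than $d$ over the field $\mathbb F_Q$. In $U=\{0,1\}\times\mathbb F_Q^2$ define

$$S_\ell=\{(\ell\bmod2,\ \xi,\ \psi_\ell(\xi)):\xi\in\mathbb F_Q\},\qquad S_0=\emptyset.$$

The sets $S_1,\dots,S_L$ have $Q$ elements each. Consecutive sets are disjoint, and any two share fewer than $d\le Q/q$ elements.

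For $u\in U$ put

$$\lambda_u(t)=\begin{cases}n_t,&u\in S_{\ell_t},\\ q-n_t,&u\in S_{\ell_t-1},\\0,&\text{otherwise.}\end{cases}$$

For $u\in\{0,\dots,h-1\}$ let $\lambda_u(t)$ be the $u$th binary digit of $2^{e(n_t)}z_t$.

For $\rho\in\{0,1,2,3\}$ put $\lambda_{\rho u}(t)=\lambda_u(t')$, where $t'$ is the least integer with $t'\ge t$ and $t'\equiv\rho\pmod4$. Between adjacent blocks of the list, no $\lambda_u$ falls by more than one. Therefore

$$\lambda_{\rho u}(t+1)\ge\lambda_{\rho u}(t)-1,\qquad0\le t\le T-5. \tag{4}$$

Let $q_u=q$ for $u\in U$, and $q_u=1$ for the $h$ digit indices.

*The network.* A *NOR network* is a finite set of gates $\nu$, each with a nonempty set $\mathrm{in}(\nu)$ of input gates. A *trajectory* is a family $b_\nu(t)\in\{0,1\}$, $t\in\mathbb Z$, in which $b_\nu(t+1)=1$ exactly when all inputs of $\nu$ are 0 at $t$. The following lemma is proved in Appendix 1.

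LEMMA 2. *There is a NOR network with $O(L+qh+q|U|)$ gates, and a trajectory of it, with the following properties.*

(a) *For all $\rho,\ell$, some gate $\nu_{\rho\ell}$ is 0 at $t$ if and only if $t+1\equiv\rho\pmod4$ and $\ell_{t+1}=\ell$.*

(b) *For all $\rho,u$ and $1\le i\le q_u$, some gate $\nu_{\rho ui}$ is 1 at $t$ if and only if $i\le\lambda_{\rho u}(t+1)$.*

*The model.* There are two *hubs*, 0 and 1. Every state has a *home* $s\in\{0,1\}$, and each hub is its own home. Write $\bar s=1-s$.

Each gate $\nu$ gives two states $(\nu,0)$ and $(\nu,1)$, with homes 0 and 1. Each pair $(\rho,u)$ gives a *ladder* with home $\rho\bmod2$. Its states are $Y_i,E_i,G_i$ for $1\le i\le q_u$, and a last state $Y_{q_u+1}$ which can only stop. The state $Y_1$ is its *entrance*. The actions at states with home $s$ are as follows.

| State | Action | Holding time | Next state |
|---|---|---|---|
| $(\nu,s)$ | rest | 44 | $s$ |
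| | fire | $1+1/\lvert\mathrm{in}(\nu)\rvert$ | $\bar s$ with probability $3/4$; otherwise $(\nu',\bar s)$ with $\nu'$ uniform in $\mathrm{in}(\nu)$ |
| $Y_i$ | stop | 3 | $s$ |
| | go | 1 | $E_i$ |
| $E_i$ | stop | 1 | $s$ |
| | go | 1 | $G_i$ |
| $G_i$ | go | 41 | $0$ with probability $\eta$; otherwise $Y_{i+1}$ |
| | fire | 2 | $\bar s$ with probability $3/4$; otherwise $(\nu_{\rho ui},\bar s)$ |
| hub $s$ | cross | 32 | $\bar s$ |

In addition, hub $s$ has an action loop$(\rho,\ell)$ for every $\rho\equiv s\pmod2$ and $1\le\ell\le L$. It has holding time 1 and reward $-c_\ell$, and it moves

- to its *blocker* $(\nu_{\rho\ell},s)$ with probability $1/2$;
- to the entrance of ladder $(\rho,u)$ with probability $1/(8Q)$, for each $u\in S_\ell$;
- to the entrance of ladder $(\rho,u)$ with probability $2^{u-h-6}$, for $0\le u<h$;
- to state 0 with probability $\eta$, and to $s$ with the remaining probability.

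All other rewards are zero. The maximal gain is 0, and it is attained when both hubs cross.

*The policies.* A state is *active* at $t$ if its home is $t\bmod2$, and *passive* otherwise. Define $f_t$ by the following rules, where $\lambda$ stands for $\lambda_{\rho u}$ in ladder $(\rho,u)$.

(P1) The active hub uses loop$(t\bmod4,\ell_t)$. The passive hub crosses.

(P2) Active gate states rest. A passive state $(\nu,s)$ fires if and only if $b_\nu(t)=1$.

(P3) In an active ladder every $G_i$ goes. The states $Y_i$ and $E_i$ go if and only if $i\le\lambda(t)$.

(P4) In a passive ladder every $E_i$ goes. The state $G_i$ goes if and only if $i\le\lambda(t)$, and $Y_i$ goes if and only if $i\le\lambda(t-1)$.

To describe the values of these policies, define for $|\sigma|\le32$

$$\Lambda_0(\sigma)=3,\qquad\Lambda_{n+1}(\sigma)=43+(1-\eta)\Lambda_n(\sigma)+\eta\sigma,$$

$$\Theta_t(\sigma)=23+\eta\sigma+\tfrac18\Lambda_{n_t}(\sigma)+\sum_{u=0}^{h-1}2^{u-h-6}\Lambda_{\lambda_u(t)}(\sigma).$$

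Write $\Lambda_n=\Lambda_n(0)$. Then $\Lambda_{n+1}-\Lambda_n=(43-3\eta)(1-\eta)^n$ and $\Lambda_n(\sigma)=\Lambda_n+\sigma(1-(1-\eta)^n)$. Consequently

$$42\le\Lambda_{n+1}-\Lambda_n\le43\ \ (n<q),\qquad|\Lambda_n(\sigma)-\Lambda_n|\le32\eta n,\qquad|\Theta_t(\sigma)-\Theta_t(0)|\le40\eta n_t. \tag{5}$$

Put $\Theta_t^\pm=\Theta_t(0)$ for even $t$ and $\Theta_t^\pm=\Theta_t(\pm32)$ for odd $t$. Finally let $x_t=c_{\ell_t}/\Theta_t^+$.

LEMMA 3. *For $0\le t<T-1$ we have $c_{\ell_{t+1}}<x_t\Theta^-_{t+1}$. In particular $x_{t+1}<x_t$.*

PROOF. If $t$ and $t+1$ lie in one block, then

$$\Theta_{t+1}(0)-\Theta_t(0)=(\Lambda_1-\Lambda_0)2^{e(n_t)-h-6}\ge168\eta n_t.$$

If $n$ increases and $\ell$ is unchanged, the difference is at least $42/8-43/64>4$. In both cases (5) gives $\Theta^-_{t+1}>\Theta^+_t$, as required.

If $\ell$ increases, use $\Theta_t^+\le24+(3+43q)/8\le30q$. This gives $c_{\ell_{t+1}}/x_t=\Theta_t^+/(2q)\le15<\Theta^-_{t+1}$.

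The last assertion follows from $\Theta^-_{t+1}\le\Theta^+_{t+1}$. ∎

LEMMA 4. *For $1\le t\le T-5$, the policy $f_t$ has gain $-x_t$, and its unique successor under policy iteration is $f_{t+1}$.*

PROOF. Let $w_i$ be the mean time to reach the active hub under $f_t$, with $w=0$ at that hub. Only the active hub earns a nonzero reward. Hence (2) is solved by $g=-x$ and $v=xw$, where $x>0$ is $c_{\ell_t}$ divided by the mean return time to that hub.

For a state $i$ with home $s$, call $w_i-w_s$ its *value*. Call

$$r(i,a)/x+\tau(i,a)+\sum_jp_{ij}(a)(w_j-w_s)$$

the *score* of action $a$. The improvement step maximizes scores, and the value of a state is the score of its current action.

By (P1), $w_{\bar s}-w_s$ equals $32$ if $s$ is active and $-32$ if $s$ is passive. Put $\sigma=w_0-w_s$. Thus $\sigma=0$ for $s=0$, and $\sigma=\pm32$ for $s=1$.

(I) *Gate states.* Resting scores 44. The inputs of a passive state are active and at rest, so firing there scores

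$$1+1/|\mathrm{in}(\nu)|-32+44/4\le-19.$$

Every passive gate state therefore chooses rest.

At an active state, firing scores $44+1/|\mathrm{in}(\nu)|$ if all inputs rest. Each firing input lowers this by at least $63/(4|\mathrm{in}(\nu)|)$. The state therefore chooses fire exactly when $b_\nu(t+1)=1$. This is (P2) at $t+1$.

The same calculation applies to firing at $G_i$. In a passive ladder the score is $-19$. In an active ladder it is 45 if $i>\lambda(t+1)$ and less than 30 otherwise, by Lemma 2(b).

(II) *Active ladders.* Let $n=\lambda(t)$. By (P3), $Y_i$ has value 3 for $i>n$ and value $\Lambda_{n+1-i}(\sigma)>3$ for $i\le n$. In particular the entrance has value $\Lambda_n(\sigma)$.

Going at $G_i$ scores more than 43, and it scores less than 45 if $i\ge n$. By (4), $i>\lambda(t+1)$ implies $i\ge n$. Hence $G_i$ chooses go exactly when $i\le\lambda(t+1)$.

Every $E_i$ chooses go, which scores more than 44. At $Y_i$, going scores 2 if $i>n$ and more than 3 if $i\le n$. This is (P4) at $t+1$.

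(III) *Passive ladders.* Let $n=\lambda(t)$. Since $t\not\equiv\rho\pmod4$, also $\lambda(t+1)=n$.

For $i>n$ the state $G_i$ has value $-19$. Going therefore scores $-18$ at $E_i$ and $-17$ at $Y_i$, and both states choose stop.

If $Y_{i+1}$ has value at least $-17$, then going at $G_i$ scores at least 23. By downward induction all the $Y_i$ have value at least $-17$, so every $G_i$ chooses go. For $i\le n$, going scores at least 24 at both $E_i$ and $Y_i$, and both choose it. This is (P3) at $t+1$.

If $\lambda(t)\ge\lambda(t-1)$, the entrance has value $\Lambda_{\lambda(t-1)}(\sigma)$. Otherwise, by (4), the last $G_i$ on the path from the entrance fires instead of going, and the value of the entrance is smaller.

(IV) *The scheduled loops.* The blocker of the active hub's current action rests. By (II), the mean return time to that hub is $\Theta_t^+$. Thus $x=x_t$.

At the passive hub, loop$((t+1)\bmod4,\ell_{t+1})$ is the only loop whose blocker rests. Its ladders satisfy $\lambda(t-1)=\lambda(t)=\lambda_u(t+1)$. By (III) its score is $\Theta^-_{t+1}-c_{\ell_{t+1}}/x_t$, which is positive by Lemma 3.

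(V) *A bound for all loops.* We claim that every loop$(\rho,\ell)$, at either hub, scores less than 30 if its blocker is counted with value 44.

By (II) and (III) there is $t'\in\{t-1,t,t+1,t+2\}$, depending only on $t$ and $\rho$, such that the entrance of each ladder $(\rho,u)$ has value at most $\Lambda_{\lambda_u(t')}(\sigma)$. By (5), the score is less than

$$24+\frac1{8Q}\sum_{u\in S_\ell}\Lambda_{\lambda_u(t')}-\frac{c_\ell}{x_t}. \tag{6}$$

Suppose first that the average of $\lambda_u(t')$ over $S_\ell$ is at most 1. Since $\Lambda_n\le3+43n$, the expression (6) is less than $24+46/8<30$. This case includes every $\ell\notin\{\ell_{t'},\ell_{t'}-1\}$, because the intersection bound makes the average at most $(n_{t'}+(q-n_{t'}))/q=1$.

In the remaining case $\ell\in\{\ell_{t'},\ell_{t'}-1\}$, and $\lambda_u(t')$ has a common value $n\ge2$ on $S_\ell$. Let $t''$ be the first index of the block $(\ell,n-1)$. Then $0\le t''\le t'-16<t$, and Lemma 3 gives

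$$c_\ell/x_t\ge c_\ell/x_{t''}=\Theta^+_{t''}\ge23+\Lambda_{n-1}/8.$$

So (6) is at most $1+43/8$. This proves the claim.

(VI) *Hubs.* At the active hub crossing scores 64, so it is chosen by (V). At the passive hub crossing scores 0. A firing blocker lowers the score of its loop by at least $63/2$, so every unscheduled loop has negative score by (V). By (IV) the scheduled loop is chosen. This is (P1) at $t+1$.

All comparisons were strict. ∎

THEOREM 1. *There is an absolute constant $C_0\ge1$ with the following property. Let $q\ge1$, $H\ge C_0q$ and $m\ge C_0q^4\log H$ be integers. Then some model satisfies Assumption 1 and*

(a) *satisfies Assumption 2 with two states in $K$ and $B=352q$;*

(b) *satisfies Assumption 2 with at most $C_0q^3(\log m)^2$ states in $K$ and $B=352$;*

(c) *has an initial policy from which policy iteration takes $\Omega(mH\log(2q))$ iterations, however ties are broken.*

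PROOF. Apply Lemma 1(a) to the model above. Since $|U|=2Q^2\le8q^2d^2$, it has at most $C_1(L+qh+q^3(\log L)^2)$ state-action pairs, for an absolute $C_1\ge1$. Choose

$$h=\lfloor\log H\rfloor-16,\qquad L=\lfloor m/(2C_1)\rfloor.$$

The hypotheses give $qh\le m/C_0$ and $q^3(\log m)^2=O(C_0^{-3/4}m)$. For large $C_0$ we therefore have $L\ge2$, $q\le2^{h-4}$, and at most $m$ pairs.

Appendix 2 bounds the passage times to state 0 by $2^{h+16}\le H$, and proves (a) and (b). By Lemma 4, the run from $f_1$ evaluates at least $T-5\ge T/2$ policies with negative gain. Now (3) gives (c). ∎

For $q=1$ and $K=\{0,1\}$, the functions $u^*$ and $y^*$ of [5, Assumption 2] are bounded by 352 and 1 in these models, and the hubs reach each other in mean time 32. Thus the iteration count grows like $mH$ while these recurrence data stay bounded.

**4. The upper bound and the exact order.** We work in the terminating model of Lemma 1(b). Until the end of the proof of Theorem 2 we write $H$ and $B$ for $2H$ and $2B$, which affects only constants. Put $K_+=K\cup\{\partial\}$, and let $N$ be the first epoch $n\ge1$ with $X_n\in K_+$.

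Let $V^*$ be the optimal total reward. Define the *costs*

$$c(i,a)=V_i^*-\bar r(i,a)-\sum_j\bar p_{ij}(a)V_j^*\ge0.$$

Every state has an action of cost zero. Let $f_0,f_1,\dots$ be any run. Let $Z_t(i)$ be the expected total cost of $f_t$ from $i$, with $Z_t(\partial)=0$. Equivalently, $Z_t$ is $V^*$ minus the total reward of $f_t$. The usual policy improvement argument gives

$$0\le Z_{t+1}(i)\le\min_a\Big\{c(i,a)+\sum_j\bar p_{ij}(a)Z_t(j)\Big\}\le Z_t(i). \tag{7}$$

Using the actions of cost zero, we get $\|Z_{t+1}\|_\infty\le(1-1/H)\|Z_t\|_\infty$. We must count the indices with $Z_t\ne0$.

A *phase* is a nonempty set of the form $\{t:\Gamma/2<\|Z_t\|_\infty\le\Gamma\}$, where $\Gamma$ is an integer power of two. A phase has at most $H$ elements.

Associate with each phase the number $x=\Gamma/H$, the smallest cost $\kappa$ in the model that exceeds $x/(8B)$, and the ratio $R=\kappa/x$. The largest cost used by $f_t$ lies between $\|Z_t\|_\infty/H$ and $\|Z_t\|_\infty$. Hence $\kappa$ exists, and

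$$1/(8B)<R\le H. \tag{8}$$

Let $R_0=(64kB)^{12}$. Call the phase *slow* if $R\ge R_0$ and it has more than $HR^{-1/4}$ elements.

For a policy $f$ started at $i$, let $C_i(f)$ be the expected cost incurred before $N$, and let $\pi_{ij}(f)$ be the probability that $X_N=j$.

LEMMA 5. *Every slow phase contains an index $t$ such that, with $\theta=8kBR^{1/4}x$,*

$$Z_t(i)\le C_i(f)+\sum_{j\in K_+}\pi_{ij}(f)Z_t(j)+\theta\qquad\text{for all }i\text{ and }f. \tag{9}$$

PROOF. By Markov's inequality and the Markov property, $\Pr(N>n)\le\beta_n:=2^{-\lfloor n/(2B)\rfloor}$ for every policy and initial state. Note that $\sum_{n\ge0}\beta_n=4B$.

Let $t_0$ be the first index of the phase, and put $\Delta_s=\max_{j\in K}(Z_s(j)-Z_{s+1}(j))$. By monotonicity, $\sum_{s\ge t_0}\Delta_s\le k\Gamma$.

For $t$ in the phase, iterate (7) along $f$ for $\min(N,t-t_0)$ steps. This gives

$$Z_t(i)\le C_i(f)+E[Z_{t-N}(X_N);\,N\le t-t_0]+\Gamma\beta_{t-t_0}.$$

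On the indicated event, $Z_{t-N}(X_N)\le Z_t(X_N)+\sum_{n=1}^N\Delta_{t-n}$. So (9) holds with $\theta$ replaced by

$$\theta_t=\Gamma\beta_{t-t_0}+\sum_{n=1}^{t-t_0}\beta_{n-1}\Delta_{t-n}.$$

The sum of $\theta_t$ over the phase is at most $4B(k+1)\Gamma\le8kBHx$. Since the phase has more than $HR^{-1/4}$ elements, some $\theta_t$ is at most $\theta$. ∎

We now measure how easily the system can move within $K_+$ on a given budget. For $y>0$, $i\in K$ and $j\in K_+$, define

$$\phi_{ij}(y)=\max\Big\{\frac1H,\ \max_{f:\,C_i(f)\le y}\pi_{ij}(f)\Big\},\qquad\Phi(y)=\sum_{i\in K}\sum_{j\in K_+}\log\phi_{ij}(y).$$

Each $\phi_{ij}$ is nondecreasing, and the total increase of $\Phi$ is at most $k(k+1)\log H$.

LEMMA 6. (a) *For every slow phase there is $y\ge2x$ with $\Phi(y)-\Phi(x)\ge\frac38\log(y/x)$.*

(b) *There are at most $6k(k+1)\log H$ slow phases.*

PROOF. (a) Take $t$ from Lemma 5. Let $i$ maximize $Z_t$ over $K$, and put $\delta_j=Z_t(i)-Z_t(j)$. Then $0\le\delta_j\le\Gamma$ on $K_+$. Applying (9) with a policy of cost zero shows that $\delta_j\ge-\theta$ at every state.

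By (8), $\theta/\Gamma\le8kBR^{-3/4}\le1/4$. Since $\|Z_t\|_\infty>\Gamma/2$, it follows that $\delta_\partial=Z_t(i)\ge\Gamma/4$.

Run $f_t$ from $i$, and let $\alpha$ be the probability that an action of cost at least $\kappa$ is used before $N$. We claim that $\alpha\ge x/(8\theta)$. This is clear if the first action has such a cost.

Otherwise, stop at $N$ or on reaching a state where such an action is used, whichever comes first. Call this time $N'\ge1$. Each action used before $N'$ costs at most $x/(8B)$, so the evaluation equations give

$$E\,\delta_{X_{N'}}=E\sum_{n<N'}c(X_n,f_t(X_n))\le x/8.$$

The first transition leads to $\partial$ with probability at least $1/H$. Hence the left side is at least $x/4-\alpha\theta$, and the claim follows.

Put $y=C_i(f_t)$. Since $64kB\le R^{1/12}$,

$$y\ge\kappa\alpha\ge\frac{R^{3/4}x}{64kB}\ge R^{2/3}x\ge2x. \tag{10}$$

The evaluation equations also give $y=\sum_{j\in K_+}\pi_{ij}(f_t)\delta_j$. Some $j\in K_+$ therefore satisfies $\phi_{ij}(y)\delta_j\ge y/(2k)$.

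On the other hand, if $C_i(f)\le x$, then (9) gives $\pi_{ij}(f)\delta_j\le x+\theta\le2\theta$. Also $\delta_j/H\le x$. Thus $\phi_{ij}(x)\delta_j\le2\theta$. Using $32k^2B\le R^{1/6}$ and (10), we obtain

$$\frac{\phi_{ij}(y)}{\phi_{ij}(x)}\ge\frac{y}{4k\theta}=\frac{y/x}{32k^2BR^{1/4}}\ge\frac{y/x}{R^{5/12}}\ge(y/x)^{3/8}.$$

The other terms of $\Phi$ are nondecreasing, which proves (a).

(b) Select the slow phase with the smallest $x$, together with its interval $[x,y]$ from (a). Discard all slow phases whose value of $x$ lies in this interval, and repeat. Each step discards at most $1+\log(y/x)\le2\log(y/x)$ phases, hence at most $6(\Phi(y)-\Phi(x))$. The selected intervals are disjoint, so summing proves (b). ∎

THEOREM 2. *For all values of the parameters,*

$$W(m,H,k,B)=O\big(H(m\log(2kB)+k^2\log(2H))\big).$$

PROOF. By Lemma 6, the slow phases contribute $O(Hk^2\log H)$ iterations.

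Group the other phases by their value of $\kappa$. There are at most $m$ groups, and within a group the values of $R$ differ by factors of at least two. By (8), a group has at most $1+\log(8BR_0)=O(\log(2kB))$ phases with $R<R_0$, each of length at most $H$. Its remaining phases have total length at most

$$HR_0^{-1/4}\sum_{n\ge0}2^{-n/4}\le H.\qquad∎$$

THEOREM 3 (MAIN THEOREM). *There is an absolute constant $C$ for which the following hold.*

(a) *Let $k\ge2$, $B\ge352$, $H\ge\max(C,kB)$ and $m\ge C(kB)^2\log H$. If $k\le B$ or $k\ge(\log m)^4$, then*

$$W(m,H,k,B)=\Theta(mH\log(kB)).$$

(b) *Fix $k\ge2$ and $B\ge352$. For $H\ge C$ and $m\ge C\log H$ we have $W(m,H,k,B)=\Theta(mH)$, where the upper constant depends on $k$ and $B$.*

(c) *Fix $0<\varepsilon\le1$. For all sufficiently large $H$ and all $m\ge H^\varepsilon$ we have $W(m,H)=\Theta(mH\log H)$, where the lower constant depends on $\varepsilon$.*

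(d) *Fix $0<\varepsilon\le1$. For all $\gamma$ sufficiently close to 1 and all $m\ge(1-\gamma)^{-\varepsilon}$, the largest number of iterations on $\gamma$-discounted models with at most $m$ state-action pairs is*

$$\Theta\Big(\frac m{1-\gamma}\log\frac1{1-\gamma}\Big),$$

*where the lower constant depends on $\varepsilon$.*

PROOF. The upper bounds in (a) and (b) follow from Theorem 2. Those in (c) and (d) are the known bounds quoted in §1 ([1, Corollary 16] and [13, Theorem 3]). We prove the lower bounds.

(a) If $k\le B$, apply Theorem 1(a) with $q=\lfloor(B/352)^{1/4}\rfloor$.

If $k>B$, then $(\log m)^2\le k^{1/2}$. Apply Theorem 1(b) with $q=\lfloor(k^{1/2}/C_0)^{1/3}\rfloor$ when this number is positive, and Theorem 1(a) with $q=1$ when it is not.

In every case $q^4\le kB\le H$, so the hypotheses of Theorem 1 hold for large $C$. Also $\log(2q)=\Omega(\log(kB))$.

(b) Take $q=1$.

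(c) Take $q=\lfloor H^{\varepsilon/5}\rfloor$.

(d) Apply Theorem 1 with $H=\lfloor1/(2(1-\gamma))\rfloor$, $q=\lfloor H^{\varepsilon/5}\rfloor$ and $m-1$ pairs. Then apply Lemma 1(b). All termination probabilities are at least $1-\gamma$. Use the transition probabilities $\bar p_{ij}(a)/\gamma$, and send the remaining mass to an absorbing state with reward zero. This gives a $\gamma$-discounted model with the same values and the same run. ∎

These bounds concern Howard's rule only, and they place no restriction on the bit length of the rewards. For $m=H^{o(1)}$ we have not determined the exact order of $W(m,H)$. When $m\ge C\log H$ and $H\ge C$, it lies between constant multiples of $mH$ and $mH\log H$.

**Appendix 1.** We prove Lemma 2. Encode $(\ell_t,n_t,z_t)$ by the word $\omega(t)$ consisting of the indicator vectors of $\ell_t$ and $n_t$ and the $h$ binary digits of $z_t$. Circuits may use negations, which do not count towards depth, and AND and OR gates of any fan-in. Size means the number of gates. Constants are obtained from a digit and its negation.

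*From circuits to NOR layers.* Carry every wire together with its complement, so that by De Morgan's laws only AND and OR gates remain. Insert one-input gates to make the circuit layered. An OR is the negation of a NOR, an AND is a NOR of negations, and a negation is a one-input NOR. Each layer can thus be replaced by two NOR layers, sharing the negations of the wires. A circuit of bounded depth $D$ becomes a NOR pipeline with delay exactly $2D$, of size linear in the number of its gates and inputs.

*Generating the schedule.* Block lengths are multiples of 16. So $\omega(t+16)$ is obtained from $\omega(t)$ by keeping the four lowest digits of $z$ and adding one to the number formed by the others. If the block overflows, those other digits are cleared and $(\ell,n)$ is advanced cyclically.

The carry into each position is one AND gate. Overflow is the OR, over $n$, of the conjunction of "$n_t=n$" with the carry into position $h-e(n)$. It has depth 3, and its conjunction with "$n_t=q$" has depth 4. The new digits and indicators are then available at depth at most 6. The size is $O(L+q+h)$.

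Pad this circuit to depth 8, convert it to 16 NOR layers, and identify its outputs with its inputs. Let layer $i$ at time $t$ hold the values it computes from $\omega(t-i)$. This is a trajectory, and layer 16 holds $\omega(t)$ and its complement at time $t$.

*The required signals.* The same construction, starting the addition at the lowest digit, computes $\omega(t+1)$ in bounded depth. Hence $\omega(t+1),\dots,\omega(t+4)$ are all computable from $\omega(t)$ in bounded depth and size $O(L+q+h)$. The residue of $t$ modulo 4 is given by the two lowest digits of $z_t$.

Each of the statements $u\in S_\ell$, $u\in S_{\ell-1}$, $i\le n$ and $i\le q-n$ is one OR of indicators. The digits of $2^{e(n)}z$ need $O(qh)$ gates in depth 2. Each signal in Lemma 2 then needs $O(1)$ further gates.

All the signals are therefore computed from $\omega(t)$ by one circuit of bounded depth and size $O(L+qh+q|U|)$. Attach its pipeline to layer 16, and shift the trajectory in time by the delay of the pipeline. ∎

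**Appendix 2.** We verify the passage time bounds used in Theorem 1. All holding times are at most 44. Starting in one of the states added by Lemma 1(a) costs at most one extra transition of the original model.

*Passage to state 0.* Every action at hub 1 leads to 0 with probability at least $\eta$. An action at hub 0 either does the same or leads to hub 1. From any other state, after at most two deterministic moves, the system uses an action that leads to 0 with probability $\eta$ or to a hub with probability at least $3/4$.

Thus, under any policy, state 0 is entered within four transitions with probability at least $3\eta/4$. The mean passage time is at most

$$44\Big(1+\frac{16}{3\eta}\Big)\le\frac{2^8}{\eta}=2^{h+16}.$$

*Passage to $\{0,1\}$.* A gate state moves to a hub with probability at least $3/4$, and otherwise to a gate state. It therefore needs at most $4/3$ transitions on average. Ladder $(\rho,u)$ is left, for a hub or a gate state, after at most $3q_u+1$ transitions. Allowing two initial transitions, the mean passage time is at most $44(3q+5)\le352q$. This proves Theorem 1(a).

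*Passage to a larger set.* Add to $\{0,1\}$ all states $Y_i$ of the ladders with $u\in U$. The resulting set has $2+4|U|(q+1)=O(q^3(\log m)^2)$ elements. Within four transitions, a system in any ladder either leaves the ladder or enters this set. The preceding estimate then applies with $q=1$ and gives the bound 352. This proves Theorem 1(b).
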